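# Online Controller Selection without Resimulation: Tight Deterministic Regret via Hidden Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of deterministic online controller selection when the learner sees derivatives only along its own trajectory. The setting is that of Lin et al.: smooth time-varying systems with convex surrogate costs and strong contractive perturbation with constants $(C_0,\rho)$. Writing $H=1/(1-\rho)$, their algorithm GAPS has time-averaged regret $O(H^{5/2}/\sqrt T)$, whereas a learner that can resimulate the system achieves $O(H^{3/2}/\sqrt T)$. We show that this loss is unavoidable. For $\rho\ge1/2$, fixed $C_0\ge3$, and fixed positive smoothness constants, the deterministic minimax regret is $\Theta(H^{5/2}/\sqrt T)$ when $T\ge H^7$. When $12H\le T\le H^7$, it is $\Theta(\min\{H,\,H^{4/3}T^{-1/3}\log^{1/3}(2H^7/T)\})$. A batched version of GAPS attains both rates, while GAPS with any constant learning rate can be polynomially worse in the second range. Both rates follow from one formula that is also tight, up to absolute constants, in $C_0$ and in the smoothness constants. The lower bound extends to randomized learners facing an adaptive environment. It does not cover randomized learners facing an oblivious one.

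## 1 INTRODUCTION

In online controller selection, a learner runs a system $x_{t+1}=g_t(x_t,u_t)$ for $T$ steps without resets. At step $t$ it chooses a parameter $\theta_t$, a given controller class turns this parameter into an input $u_t$, and the learner pays $f_t(x_t,u_t)$. The benchmark is the best fixed parameter in hindsight.

Lin et al. [1] gave a general solution under a contractive perturbation property, which says that the closed loop forgets its state at a rate $\rho<1$. Their algorithm, Gradient-based Adaptive Policy Selection (GAPS), has an attractive feature. It never simulates what another parameter would have done, and uses only the Jacobians at the points it visits. When the surrogate costs are convex, its time-averaged regret is $O(H^{5/2}/\sqrt T)$, where $H=1/(1-\rho)$.

The dependence on $T$ is optimal, but the exponent $5/2$ is harder to explain. Gradient descent with exact resimulated gradients achieves $H^{3/2}/\sqrt T$. The extra factor comes from a bound of order $H^5\eta$ on the gradient bias at learning rate $\eta$. That bound is proved by repeated triangle inequalities, so one may suspect that it is loose. This leads to the question of this paper:

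**How much regret must a learner pay for staying on its own trajectory?**

**Contributions.** We answer this question, up to absolute constants, for deterministic learners such as GAPS. Let $\beta_g$ and $\beta_f$ be the smoothness constants of the closed-loop dynamics and costs, normalized as in Assumption 2.1. Set
$$M=C_0H,\qquad \lambda=M(\beta_f+M\beta_g).$$
For convex surrogate costs, $C_0\ge3$, $\rho\ge1/2$ and $T\ge12H$, we prove that the deterministic minimax time-averaged regret is
$$\Theta\left(M\min\left\{1,\ \sqrt{\frac HT}+\left(\frac HT\log\Big(1+\sqrt{\lambda^3H/T}\Big)\right)^{1/3}\right\}\right).\tag{1}$$

First, and most importantly, we prove the lower bound (Theorem 4.1). It uses a scalar parameter, five states and affine surrogate costs, and it holds even if the learner sees derivatives of every order. The idea is that each change of parameter moves the state away from all comparator trajectories. Until the state returns, the environment can alter the comparators' costs without changing anything the learner sees. In particular, the exponent $5/2$ in [1] cannot be lowered by any deterministic algorithm with this feedback.

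Second, we show that batching the updates of GAPS attains (1), even for adaptive regret (Theorem 3.1). With the other constants fixed, the optimal rate decays like $T^{-1/3}$, up to a logarithm, until $T\approx H^7$. Only then does it become $T^{-1/2}$.

Third, we show that tuning GAPS cannot replace batching (Theorem 4.3). For fixed positive smoothness constants and $T=H^\alpha$ with $1<\alpha<7$, GAPS is polynomially suboptimal in $H$ for every constant learning rate and every buffer length.

**Related Work.** The closest work is [1]. Its conference version [2] weakens the contraction assumption and keeps the $H^{5/2}$ bound. The memoryless variant M-GAPS [3] computes on-trajectory gradients by a recursion that we reuse. To our knowledge, no earlier lower bound for this setting exceeds $H^{3/2}/\sqrt T$.

Sharp results are known when the learner can evaluate counterfactual costs. Following the reduction of control to online convex optimization with memory [4, 5], Kumar et al. [6] gave matching bounds in terms of an effective memory capacity. Asgari and Neely [7] obtained the rate $H^{3/2}/\sqrt T$, for $T\ge H$, in a known scalar storage system. Xu [8] proved a minimax equivalence between control of known linear systems and learning with switching costs. Bhatia and Sridharan [9] developed a general minimax theory of learning with dynamics. A lower bound that allows counterfactual evaluation cannot give the exponent $5/2$ in our setting (Corollary 4.2).

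Our proofs borrow three ideas. Local oracles and resisting adversaries go back to Nemirovski and Yudin [10]. Mini-batching is a standard tool for policy regret [11], and [1] uses it for finite controller classes. The sign rule and quadratic potential in Lemma 4.7 are adapted from the switching-constrained lower bound of Chen et al. [12]. The new ingredients are the contractive system that hides gradients during transients, and the logarithmic price of movement that it enforces. The rate $T^{-1/3}$ also occurs for bandits with switching costs [13]. There it comes from having to switch in order to explore, whereas our learner receives exact derivatives at every step.

**Notation.** We write $[i:j]=\{i,\dots,j\}$ and $(x)_+=\max\{x,0\}$. Norms are Euclidean or operator norms, and logarithms are natural. The relation $\asymp$ denotes equality up to positive constant factors, which are absolute unless stated otherwise.

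## 2 PRELIMINARIES

### 2.1 Policy Class, Feedback, and Performance Metrics

The state lies in $\mathbb R^n$. The parameter lies in a convex compact set $\Theta\subset\mathbb R^d$ of diameter at most $2$. The input is $u_t=\mathrm{ALG}(x_t,\varphi_t,\theta_t)$, where $\varphi_t$ is a context. We work with the closed-loop maps
$$\bar g_t(x,\theta)=g_t(x,\mathrm{ALG}(x,\varphi_t,\theta)),\qquad \bar f_t(x,\theta)=f_t(x,\mathrm{ALG}(x,\varphi_t,\theta)),$$
which are assumed to be continuously differentiable. Unless stated otherwise, the environment is oblivious: these maps are fixed before play.

Let $\hat x_t(\theta)$ be the state reached from $x_0$ by using $\theta$ at every step. The *surrogate cost* is $F_t(\theta)=\bar f_t(\hat x_t(\theta),\theta)$. For an interval $I\subseteq[0:T-1]$, put
$$R_I=\frac1T\Big(\sum_{t\in I}\bar f_t(x_t,\theta_t)-\min_{\theta\in\Theta}\sum_{t\in I}F_t(\theta)\Big).$$
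As in [1], the time-averaged *policy regret* is $R(T)=R_{[0:T-1]}$, and the *adaptive regret* is $R^A(T)=\max_IR_I\ge R(T)$.

The learner knows $\Theta$, $T$ and all constants below, and it observes $x_t$ before choosing $\theta_t$. We distinguish three kinds of feedback after step $t$.

- A *first-order* learner sees the values and first derivatives of $\bar g_t$ and $\bar f_t$ at $(x_t,\theta_t)$. GAPS is of this kind.
- A *local* learner sees any information that is unchanged when these maps are replaced by maps agreeing with them in some neighborhood of $(x_t,\theta_t)$. This includes all derivatives that exist at that point.
- A *full-information* learner sees the entire maps, and can therefore resimulate.

### 2.2 Contractive Perturbation and Regularity

**Definition 2.1 (Strong Contractive Perturbation [1]).** This property holds with constants $(C_0,\rho)$ if any two trajectories that start at a time $\tau$ and use the same parameter sequence satisfy
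$$\|x_t-x_t'\|\le C_0\rho^{t-\tau}\|x_\tau-x'_\tau\|\quad\text{for all }t\ge\tau.$$

**Assumption 2.1.** Strong contractive perturbation holds with $C_0\ge1$ and $\rho\in[1/2,1)$. For every $t$, all states $x,x'$ reachable at time $t$, and all $\theta,\theta'\in\Theta$:

1. $\|\partial_\theta\bar g_t(x,\theta)\|\le1$, $\|\nabla\bar f_t(x,\theta)\|\le1$, and $|\bar f_t(x,\theta)-\bar f_t(x',\theta)|\le\|x-x'\|$.
2. $\|D\bar g_t(x,\theta)-D\bar g_t(x',\theta')\|\le\beta_g\|(x,\theta)-(x',\theta')\|$.
3. $\|\nabla\bar f_t(x,\theta)-\nabla\bar f_t(x',\theta')\|\le\beta_f\|(x,\theta)-(x',\theta')\|$.
4. $F_t$ is convex on $\Theta$.

After rescaling the parameter, state and cost, Assumptions 3.1 and 3.2 of [1] imply items 1–4. The resulting $\beta_f,\beta_g$ depend only on the constants hidden in the regret bound of [1]. As in that bound, the radius of the reachable set is not a parameter. It is $O(M)$ in our hard instances.

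Recall that $H=1/(1-\rho)\ge2$, $M=C_0H$ and $\lambda=M(\beta_f+M\beta_g)$.

**Definition 2.2 (Price of a Move and Critical Step).** Let $\ell(s)=s+\log(1+\lambda s)$. The *critical step* $\varepsilon$ is the positive solution of
$$T\varepsilon^3=H\,\ell(\varepsilon).\tag{2}$$

The solution exists and is unique, because $\ell(s)/s$ is continuous, nonincreasing and at least $1$. Appendix A gives its closed form.

**Lemma 2.3.** We have $\varepsilon\asymp\sqrt{H/T}+\big((H/T)\log(1+\sqrt{\lambda^3H/T})\big)^{1/3}$.

### 2.3 Motivating Example

The following heuristic explains (2). It is not used in the proofs.

**Example 2.1 (A Single Jump).** Suppose that the learner holds one parameter for a long time and then moves it by $s$. After $j$ further steps, the state can be at distance about $Ms\rho^j$ from the trajectory of the new parameter. A function with curvature $\kappa$ can vanish near the learner's state and have slope $\min\{1,\kappa Ms\rho^j\}$ on that trajectory. Curvature in the dynamics is amplified by $M$ before it reaches the cost, so the available curvature is $\kappa\approx\beta_f+M\beta_g$.

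The unseen part of $\nabla F_t$ can therefore have size $M\min\{1,\lambda s\rho^j\}$. Summing over $j$ gives about $MH\log(1+\lambda s)$. The transient itself costs another $MHs$. A learner aiming for total regret $MTs$ needs about $s^{-2}$ moves of size $s$. Equating $MTs$ with $s^{-2}MH\ell(s)$ gives (2).

## 3 CONTROLLER LEARNING WITH BATCHED GRADIENTS

### 3.1 Batched GAPS

Since $\ell$ is concave, one large move is cheaper than many small moves of the same total length. Algorithm 1 therefore accumulates gradients and applies them at the end of each batch. The vector $G_t$ is the untruncated GAPS gradient, computed as in [3].

> **Algorithm 1: Batched GAPS**
>
> **Require:** An integer $N\in[1:T]$ and $\theta_0\in\Theta$.
>
> Set $L=\lceil T/N\rceil$, $s=N^{-1/2}$, $\eta=s/(2ML)$ and $S_0=0$. For $t=0,\dots,T-1$:
>
> 1. Play $\theta_t$. Observe $J_t=\partial_x\bar g_t$, $E_t=\partial_\theta\bar g_t$ and $\nabla\bar f_t$ at $(x_t,\theta_t)$.
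> 2. Set $G_t=S_t^\top\nabla_x\bar f_t+\nabla_\theta\bar f_t$ and $S_{t+1}=J_tS_t+E_t$.
> 3. If $L$ divides $t+1$, set $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta\sum_{\tau=t-L+1}^tG_\tau\big)$. Otherwise set $\theta_{t+1}=\theta_t$.

### 3.2 Main Result for Batched GAPS

**Theorem 3.1.** Under Assumption 2.1, Algorithm 1 with $N=\lceil\varepsilon^{-2}\rceil$ satisfies
$$R^A(T)\le218\,M\min\{1,\varepsilon\}.$$

The bound holds for every realized sequence of maps that satisfies the assumption, so it also holds against adaptive environments.

### 3.3 Proof Outline for Batched GAPS

The analysis in [1] charges for gradient bias linearly in the parameter movement. The next lemma uses the fact that the bias also saturates.

**Lemma 3.2 (Total Bias).** Suppose that Assumption 2.1 holds. For any parameter sequence, define $G_t$ as in Algorithm 1 and let $\delta_j=\|\theta_j-\theta_{j-1}\|$. Then $\|G_t\|\le2M$, $\|\nabla F_t\|\le2M$ on $\Theta$, and
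$$\sum_t|\bar f_t(x_t,\theta_t)-F_t(\theta_t)|\le MH\sum_j\delta_j,\qquad \sum_t\|G_t-\nabla F_t(\theta_t)\|\le48MH\sum_j\log(1+\lambda\delta_j).$$

Algorithm 1 makes at most $N$ moves, each of size at most $s$. Its linearized regret is $O(MTs)$, and Lemma 3.2 adds $O(MHN\ell(s))$. Equation (2) balances the two terms. The details are in Appendix B.

## 4 LOWER BOUNDS FOR DETERMINISTIC LEARNERS

### 4.1 Assumptions and Main Results

Throughout this section,
$$C_0\ge3,\qquad \rho\in[1/2,1),\qquad \beta_f,\beta_g\ge0,\qquad T\ge12H.\tag{3}$$

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Under (3), for every deterministic local learner there is an oblivious instance satisfying Assumption 2.1 on which
$$R(T)\ge c\,M\min\{1,\varepsilon\}.$$
The instance has $\Theta=[-1,1]$, $n=5$, $u_t=\theta_t$ and affine surrogate costs. Its stage costs are linear if $M\beta_g\ge\beta_f$, and its dynamics are linear otherwise.

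The same bound holds in expectation for every randomized local learner if the environment may choose $(g_t,f_t)$ as a function of $x_0,\dots,x_t$. In that case regret is evaluated on the realized maps.

Let $\mathfrak R$ be the infimum, over deterministic first-order learners, of the supremum of $R(T)$ over instances satisfying Assumption 2.1.

**Corollary 4.2.** Assume (3).

1. $\mathfrak R\asymp M\min\{1,\varepsilon\}$, which is (1). The same holds with local learners, with adaptive regret, or with both.
2. For fixed $C_0$, $\beta_f\ge0$ and $\beta_g>0$, with implied constants depending on them,
$$\mathfrak R\asymp\begin{cases}H,&T\le H\log H,\\ H^{4/3}T^{-1/3}\log^{1/3}(2H^7/T),&H\log H\le T\le H^7,\\ H^{5/2}T^{-1/2},&T\ge H^7.\end{cases}$$
3. For deterministic full-information learners, the minimax regret is $\asymp M\sqrt{H/T}$. Hence, for $T\ge\lambda^3H$, giving up resimulation multiplies the minimax regret by $\Theta(\sqrt{1+\lambda})$.

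*Proof.* Part 1 combines Theorems 3.1 and 4.1 with Lemma 2.3. Part 2 substitutes $M\asymp H$ and $\lambda\asymp H^2$.

For the upper bound in part 3, run Algorithm 1 with $\nabla F_t(\theta_t)$ in place of $G_t$, tuned as if $\lambda=0$. The gradient bias vanishes, so the proof of Theorem 3.1 applies with $\ell(s)=s$. For the lower bound, use Theorem 4.1 with $\beta_f=\beta_g=0$. Those instances are linear, so local feedback reveals the entire maps. Finally, $\varepsilon\asymp\sqrt{(1+\lambda)H/T}=O(1)$ when $T\ge\lambda^3H$. ∎

Formula (1) also shows where the exponent $5/2$ comes from. At long horizons, the exponent of $H$ is $3/2$ when $\beta_f=\beta_g=0$. It is $2$ when only the stage costs, which need not be convex, have curvature. It is $5/2$ when the dynamics have curvature. Moreover, $\varepsilon\to\infty$ as $\lambda\to\infty$ with $T$ and $H$ fixed. Without a smoothness bound, therefore, no deterministic local learner has vanishing worst-case regret.

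Our last result concerns GAPS itself [1, Algorithm 1].

**Theorem 4.3.** There are absolute constants $c,c'>0$ with the following property. Assume (3), $\lambda\ge c'$ and $T\ge c'H$. For every constant learning rate, buffer length and initial parameter in $\Theta=[-1,1]$, there is an oblivious instance satisfying Assumption 2.1 on which GAPS has
$$R(T)\ge c\,M\min\{1,\sqrt{\lambda H/T}\}.$$

For example, take $T=H^3$ in the setting of Corollary 4.2(2). GAPS has worst-case regret of order $H$, the same as never updating. Batched GAPS has regret $O(H^{1/3}\log^{1/3}H)$.

### 4.2 The Hard Instances

Set
$$r=\rho^2,\quad h=\frac1{1-r},\quad K=\frac{C_0}6,\quad b=Kh,\quad b_t=b(1-r^{t-1}),\quad k=\lceil H\rceil.$$
We use the following elementary facts:
$$\frac H2\le h\le\frac{2H}3,\qquad b\ge\frac M{12},\qquad b_{t+1}=rb_t+K,\qquad r^j\le\frac12\ \text{ for }j\ge\frac H2.\tag{4}$$
In particular, $b_t\ge b/2$ for $t\ge k$.

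If $M\beta_g\ge\beta_f$, let $(\mu,\kappa)=(1,M\beta_g)$. Otherwise let $(\mu,\kappa)=(0,\beta_f)$. In both cases $\kappa\ge\lambda/(2M)$.

The state is $x=(p,a,y,w,z)$, with $x_0=0$, and the input is $u=\theta\in[-1,1]$. For a hidden sign $\xi\in\{-1,1\}$, the dynamics and cost at step $t$ are
$$\begin{aligned}
p^+&=u, & a^+&=ra+Kp, & y^+&=ry+\frac{Kv_t}{16}\Big(p-\frac a{b_t}\Big),\\
w^+&=\frac{\xi\mu\,q_t(a,y)}{8KH},\quad & z^+&=rz+Kw,\quad
\end{aligned}\tag{5}$$
$$f_t(x,u)=\frac13\Big(\sigma_t\frac{b}{2b_t}\,a+y+z+\xi(1-\mu)\,q_t(a,y)\Big).\tag{6}$$
For $t<k$, the terms containing $v_t$, $\sigma_t$ or $q_t$ are omitted. For $t\ge k$, they are chosen from the learner's states up to $x_t=(p_t,a_t,y_t,w_t,z_t)$, as follows.

**Recording movement.** Put $m_t=a_t/b_t$. This is a convex combination of past parameters, so $m_t\in[-1,1]$. Choose $v_t=\operatorname{sign}(p_t-m_t)$. Every increment fed into the learner's $y_t$ is then nonnegative, so the learner cannot cancel one transient with another. Under any fixed parameter, in contrast, $y$ stays zero.

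**Hiding a slope.** Fix a smooth function $\chi$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $\psi(s_1,s_2)=s_1(1-\chi(s_1)\chi(s_2))$. Its gradient and Hessian are bounded by an absolute constant $c_\psi\ge1$. Define
$$\gamma_t=\frac{\min\{1,\kappa y_t\}}{c_\psi},\qquad q_t(a,y)=\gamma_t\,y_t\,\psi\Big(\frac{a-a_t}{y_t},\frac{y-y_t}{y_t}\Big),$$
with $q_t\equiv0$ if $y_t=0$. Then
$$\|\nabla q_t\|\le1,\qquad\|\nabla^2q_t\|\le\kappa,\qquad q_t\equiv0\text{ near }(a_t,y_t),\qquad q_t(a,0)=\gamma_t(a-a_t).\tag{7}$$
Thus $q_t$ is invisible to the learner and affine along the comparator trajectories.

**Forcing movement.** The visible slope $\sigma_t\in[-1,1]$ is a function of $m_k,\dots,m_t$, specified in Lemma 4.7. It vanishes outside $\mathcal T=[k:T-3k-1]$. This interval has $T'=T-4k\ge T/2$ steps.

### 4.3 Proof Outline for the Lower Bound

We first check that the construction is admissible.

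**Lemma 4.4.** For either sign $\xi$, the maps (5)–(6) satisfy Assumption 2.1, with items 1–3 holding on all of $\mathbb R^5\times\Theta$. The surrogate costs are affine. All states reachable under arbitrary parameter sequences have norm $O(M)$.

Consequently, for fixed $C_0,\beta_f,\beta_g$, these instances also satisfy Assumptions 3.1 and 3.2 of [1], with Lipschitz and smoothness constants independent of $H$ and $T$.

Next we reduce the problem to a scalar game. Define the discounted path length by $P_k=0$ and $P_{t+1}=rP_t+|m_{t+1}-m_t|$. Let $c_1=1/(24576\,c_\psi)$ and
$$W=\sum_{t\in\mathcal T}\sigma_t,\qquad Q=\sum_{t=k}^{T-2k-1}\big(P_t+\min\{1,\lambda P_t\}\big),\qquad \mathcal V=\sum_{t\in\mathcal T}\sigma_tm_t+\max\{|W|,\,c_1Q\}.$$

**Lemma 4.5 (Two Indistinguishable Systems).** A deterministic local learner follows the same trajectory for $\xi=1$ and $\xi=-1$. Its regrets on the two instances satisfy
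$$\frac{R_{+}(T)+R_{-}(T)}2\ge\frac b{6T}\,\mathcal V.$$

The next lemma is a converse to Lemma 3.2. It allows each move to be spread over time in an arbitrary way.

**Lemma 4.6 (Price of Movement).** Let $k=t_0<\dots<t_N$ lie in $\mathcal T$. Suppose that $\lambda P_{t_i}\le1$ for all $i$, and that $\sum_{t=t_i}^{t_{i+1}-1}|m_{t+1}-m_t|\ge s$ for all $i<N$. Then $Q\ge HN\ell(s)/16$.

Finally, the visible slopes leave the learner two options. It can move rarely and lose on the visible costs, or it can move often and make $Q$ large.

**Lemma 4.7 (Scalar Game).** There is a rule that chooses $\sigma_t$ from $m_k,\dots,m_t$ such that, for every sequence $(m_t)$ in $[-1,1]$,
$$\mathcal V\ge\frac{c_1}{200}\,T\min\{1,\varepsilon\}.$$

Appendices C and D prove these four lemmas.

*Proof of Theorem 4.1.* Simulate the deterministic learner against the construction, using the rule of Lemma 4.7. This determines all of $\sigma_t,v_t,q_t$, and hence two oblivious instances. Both are admissible by Lemma 4.4, and the learner reproduces the simulated trajectory on each. By Lemmas 4.5 and 4.7 and $b\ge M/12$, one of them has
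$$R(T)\ge\frac{c_1}{14400}\,M\min\{1,\varepsilon\}.$$

For a randomized learner, run the construction online with a uniformly random $\xi$. Given $\xi$, the maps at step $t$ depend only on $x_0,\dots,x_t$. Conditional on the learner's random seed, the same bound holds for the average over $\xi$. Taking expectations and fixing the sign with the larger expected regret completes the proof. ∎

Theorem 4.3 uses the same construction with a different choice of $\sigma_t$. Its proof is in Appendix E.

## 5 CONCLUSION AND FUTURE DIRECTIONS

Under Assumption 2.1 and (3), we have determined the deterministic minimax regret of controller selection from on-trajectory derivatives. With the other constants fixed and $\beta_g>0$, the $H^{5/2}/\sqrt T$ bound of [1] is optimal once $T\ge H^7$. At shorter horizons, batching gives all the improvement that is possible.

Three features of the construction mark the limits of this result. It must know where the learner will be, so it gives no bound for randomized learners facing an oblivious environment. Its third derivatives are not uniformly bounded, so higher-order smoothness may permit better rates. It also uses either nonlinear dynamics or nonconvex stage costs, so the exponent $5/2$ is not shown to be necessary for linear examples with convex costs, such as the MPC example in [1]. Identifying the nonlinear systems that avoid the factor $\sqrt{1+\lambda}$ is a natural next step.

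## A PROOF OF LEMMA 2.3

Let $\varepsilon_0=\sqrt{H/T}$. If $\lambda=0$, then $\varepsilon=\varepsilon_0$. Otherwise, let $\varepsilon_1>0$ solve $T\varepsilon_1^3=H\log(1+\lambda\varepsilon_1)$. Equation (2) reads
$$\varepsilon^{-2}+\varepsilon^{-3}\log(1+\lambda\varepsilon)=T/H.$$
Each term on the left is decreasing, and it at least halves when its argument is multiplied by $\sqrt2$. Hence
$$\max\{\varepsilon_0,\varepsilon_1\}\le\varepsilon\le\sqrt2\max\{\varepsilon_0,\varepsilon_1\}.$$

Put $x=\lambda\varepsilon_1$ and $\zeta=\lambda^3H/T=x^3/\log(1+x)$. The inequalities $x/(1+x)\le\log(1+x)\le x$ give $x\le\sqrt\zeta\le x\sqrt{1+x}$. Therefore
$$\log(1+x)\le\log(1+\sqrt\zeta)\le\tfrac32\log(1+x),$$
and $\varepsilon_1^3\asymp(H/T)\log(1+\sqrt\zeta)$. ∎

## B PROOFS OF LEMMA 3.2 AND THEOREM 3.1

*Proof of Lemma 3.2.* Differentiating the contraction inequality gives $\|J_{t-1}\cdots J_\tau\|\le C_0\rho^{t-\tau}$. Hence $\|S_t\|\le M$ and $\|G_t\|\le M+1\le2M$. For a constant parameter sequence, $G_t=\nabla F_t(\theta)$, so $\|\nabla F_t\|\le2M$ as well.

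Fix $t$, and use hats for quantities along the trajectory of the constant parameter $\theta_t$. For $\tau\le t$, put
$$Z_\tau=\sum_{j=1}^t\delta_j\rho^{(\tau-j)_+},\qquad D_t=\sum_{j=1}^t\delta_j\rho^{(t-j)/2}.$$
We have $\|\theta_\tau-\theta_t\|\le\sum_{j=\tau+1}^t\delta_j\le Z_\tau$. Replacing the parameters by $\theta_t$ one at a time, as in [1], gives
$$\|x_\tau-\hat x_\tau\|\le C_0\sum_{i<\tau}\rho^{\tau-1-i}\sum_{j=i+1}^t\delta_j\le MZ_\tau.\tag{8}$$
Taking $\tau=t$ and summing over $t$ proves the bound on the costs.

For the gradients, write
$$S_{\tau+1}-\hat S_{\tau+1}=J_\tau(S_\tau-\hat S_\tau)+\big[(J_\tau-\hat J_\tau)\hat S_\tau+E_\tau-\hat E_\tau\big].$$
By (8), the bracket has norm at most $\beta_g(M+1)^2Z_\tau\le4\beta_gM^2Z_\tau$. Also, for $1\le j\le t$,
$$\sum_{\tau<t}\rho^{t-1-\tau+(\tau-j)_+}\le\big(H+2(t-j)\big)\rho^{t-j}\le3H\rho^{(t-j)/2},$$
where we used $\rho\ge1/2$ and $i\rho^{i/2}\le ie^{-i/(2H)}\le H$. Unrolling the recursion gives $\|S_t-\hat S_t\|\le12\beta_gM^3D_t$. Consequently,
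$$\|G_t-\nabla F_t(\theta_t)\|\le\|S_t-\hat S_t\|+2M\beta_f\|x_t-\hat x_t\|\le12M\lambda D_t.$$
The left side is also at most $4M$. By subadditivity of $x\mapsto\min\{1,x\}$,
$$\|G_t-\nabla F_t(\theta_t)\|\le12M\sum_{j=1}^t\min\{1,\lambda\delta_j\rho^{(t-j)/2}\}.\tag{9}$$

For $x\ge0$, the inequality $1-\sqrt\rho\ge1/(2H)$ gives
$$\log(1+x)-\log(1+\sqrt\rho\,x)\ge\frac{(1-\sqrt\rho)x}{1+x}\ge\frac{\min\{1,x\}}{4H}.$$
Telescoping yields $\sum_{i\ge0}\min\{1,x\rho^{i/2}\}\le4H\log(1+x)$. Summing (9) over $t$ completes the proof. ∎

*Proof of Theorem 3.1.* If $\varepsilon\ge1$, then $N=1$ and the parameter never changes. Each $F_t$ is $2M$-Lipschitz, so $R^A(T)\le4M$.

Suppose that $\varepsilon<1$. Equation (2) gives $\varepsilon^2\ge H/T$, so $N\le T$. We also have $s\le\varepsilon$, $N\le2\varepsilon^{-2}$ and $L\le2T/N$. There are at most $N$ batches. Each batch gradient has norm at most $2ML$, so each move has size at most $s$.

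An interval $I$ consists of consecutive whole batches and at most two partial batches. Apply the projected gradient inequality [14] to the whole batches, and bound each remaining term by $4M$. For every $\theta\in\Theta$,
$$\sum_{t\in I}\langle G_t,\theta_t-\theta\rangle\le\frac2\eta+\frac\eta2N(2ML)^2+8ML\le13ML\sqrt N\le26MTs.$$
By convexity,
$$F_t(\theta_t)-F_t(\theta)\le\langle G_t,\theta_t-\theta\rangle+2\|G_t-\nabla F_t(\theta_t)\|.$$
Lemma 3.2 and (2) now give
$$R_I\le26Ms+\frac{96MHN\ell(s)}T\le26M\varepsilon+192M\frac{H\ell(\varepsilon)}{T\varepsilon^2}=218M\varepsilon.\qquad∎$$

## C PROOFS OF LEMMAS 4.4 AND 4.5

*Proof of Lemma 4.4.* **Contraction.** For a difference $\delta$ of two states, define
$$V(\delta)=4K|\delta_p|+|\delta_a|+|\delta_y|+2K|\delta_w|+|\delta_z|.$$
Since $K\ge1/2$,
$$\|\delta\|\le V(\delta)\le\sqrt{20K^2+3}\,\|\delta\|\le C_0\|\delta\|.$$
Apply one step of (5) with the same input to both states. The function $q_t$ is $1$-Lipschitz, and $K/(16b_t)\le1/(4H)$ for $t\ge k$. Therefore
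$$V(\delta^+)\le\frac{17K}{16}|\delta_p|+\Big(r+\frac1{2H}\Big)|\delta_a|+\Big(r+\frac1{4H}\Big)|\delta_y|+K|\delta_w|+r|\delta_z|\le\rho V(\delta).$$
The last step uses $\rho\ge1/2$ and $\rho-r=\rho/H\ge1/(2H)$. Iterating proves strong contractive perturbation.

**Regularity.** We have $\|\partial_ug_t\|=1$ and $\|\nabla f_t\|\le(\sqrt3+1)/3<1$. By (7), the Lipschitz constant of $Dg_t$ is at most $\mu\kappa/(8KH)\le\beta_g$. That of $\nabla f_t$ is at most $(1-\mu)\kappa/3\le\beta_f$.

**Surrogate costs.** Under a fixed parameter $\theta$, we have $\hat p_t=\theta$ and $\hat a_t=b_t\theta$ for $t\ge1$. Hence $\hat y_t=0$ for all $t$. For $t\ge k$, (7) gives
$$q_t(\hat a_t,\hat y_t)=\gamma_tb_t(\theta-m_t).\tag{10}$$
Here $\gamma_t$ and $m_t$ are fixed numbers in the description of the instance. Thus $\hat w_t$, $\hat z_t$ and $F_t$ are affine in $\theta$.

**Boundedness.** Under any parameter sequence, $|p|\le1$, $|a|\le b_t\le b$ at times $t\ge1$, and $|y|\le b/8$. Then (7) gives $|q_t|\le3b$, so $|w|\le1$ and $|z|\le b$. ∎

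*Proof of Lemma 4.5.* By (7), every term containing $\xi$ vanishes in a neighborhood of the learner's current point. By induction, the two instances produce the same feedback, parameters and states. On this common trajectory $w_t=z_t=0$, so
$$3\sum_tf_t(x_t,u_t)=\frac b2\sum_t\sigma_tm_t+\sum_ty_t.$$

For the comparators, (10) gives
$$3\sum_tF_t(\theta)=\frac b2W\theta+\xi\sum_{t\ge k}\omega_t\gamma_tb_t(\theta-m_t),\qquad \omega_t=1-\mu+\frac\mu{8H}\sum_{j=0}^{T-3-t}r^j.$$
All $\omega_t$ are nonnegative, and (4) gives $\omega_t\ge1/32$ for $t\le T-2k-1$.

Let $\Gamma=\sum_{t\ge k}\omega_t\gamma_tb_t$. Minimize over $\theta\in[-1,1]$ and average over $\xi$. The terms $\xi\omega_t\gamma_tb_tm_t$ cancel, and $\frac12(|X+\Gamma|+|X-\Gamma|)=\max\{|X|,\Gamma\}$. Hence
$$3T\,\frac{R_+(T)+R_-(T)}2=\frac b2\sum_t\sigma_tm_t+\sum_ty_t+\max\Big\{\frac b2|W|,\ \Gamma\Big\}.\tag{11}$$

It remains to bound $y_t$ and $\Gamma$. From (4) and (5), $K(p_t-m_t)=b_{t+1}(m_{t+1}-m_t)$. The choice of $v_t$ therefore gives, for $t\ge k$,
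$$y_{t+1}=ry_t+\frac{b_{t+1}}{16}|m_{t+1}-m_t|.$$
Thus $y_t\ge bP_t/32$. Since $\kappa\ge\lambda/(2M)$ and $b\ge M/12$, we get $\kappa y_t\ge\lambda P_t/768$. It follows that
$$\frac2b\sum_ty_t\ge\frac1{16}\sum_{t=k}^{T-2k-1}P_t,\qquad\frac2b\,\Gamma\ge c_1\sum_{t=k}^{T-2k-1}\min\{1,\lambda P_t\}.\tag{12}$$
Since $\sum_ty_t\ge0$, the right side of (11) is at least $b\mathcal V/2$. ∎

## D PROOFS OF LEMMAS 4.6 AND 4.7

*Proof of Lemma 4.6.* An increment $|m_{\tau+1}-m_\tau|$ with $\tau\in\mathcal T$ enters $P_{\tau+1},\dots,P_{\tau+k}$ with total weight $\sum_{j<k}r^j\ge h/2$. Therefore
$$\sum_{t=k}^{T-2k-1}P_t\ge\frac h2\sum_{\tau\in\mathcal T}|m_{\tau+1}-m_\tau|.\tag{13}$$
Under the hypotheses, the right side is at least $hNs/2$.

For the logarithmic part, put $X_t=\lambda P_t$ and $\Delta_t=\lambda|m_{t+1}-m_t|$, so that $X_{t+1}=rX_t+\Delta_t$. Fix $i<N$ and let $A_t=\sum_{\tau=t_i}^{t-1}\Delta_\tau$. For $t_i\le t<t_{i+1}$ we have $X_t\le1+A_t$, and hence
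$$\log\frac{1+X_{t+1}}{1+rX_t}=\log\Big(1+\frac{\Delta_t}{1+rX_t}\Big)\ge\log\frac{2+A_{t+1}}{2+A_t}.$$
Over this range of $t$, the right side telescopes to at least $\log(1+\lambda s/2)\ge\frac12\log(1+\lambda s)$. Summing over $i$ and using $X_k=0$ gives
$$\frac N2\log(1+\lambda s)\le\log(1+X_{t_N})+\sum_{t=k}^{t_N-1}\log\frac{1+X_t}{1+rX_t}.\tag{14}$$

Since $r\ge1/4$,
$$\log\frac{1+X_t}{1+rX_t}\le\frac{(1-r)X_t}{1+rX_t}\le\frac4h\min\{1,X_t\}.$$
Since $X_{t_N}\le1$ and $X_{t_N+j}\ge r^jX_{t_N}$,
$$\log(1+X_{t_N})\le X_{t_N}\le\frac2h\sum_{j=0}^{k-1}\min\{1,X_{t_N+j}\}.$$
These two estimates involve disjoint sets of times in $[k:T-2k-1]$. Substituting them into (14) gives
$$\sum_{t=k}^{T-2k-1}\min\{1,X_t\}\ge\frac{hN}8\log(1+\lambda s).$$
Adding (13) and using $h\ge H/2$ proves the lemma. ∎

*Proof of Lemma 4.7.* Set $s=(c_1/100)\min\{1,\varepsilon\}$ and $\Lambda=4sT'$. Write $W_t=\sum_{\tau<t}\sigma_\tau$. At each $t\in\mathcal T$, apply the following rule.

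1. If $|W_t|=\Lambda$, set $\sigma_t=0$ and skip the remaining instructions.
2. If a phase is open, it began at time $t_i$, and $|m_t-m_{t_i}|>s$, close it.
3. If no phase is open and $\lambda P_t\le1$, open one. Its sign is $+1$ if $m_t+W_t/\Lambda\ge0$, and $-1$ otherwise.
4. If a phase is open, let $\sigma_t$ be its sign, reduced in magnitude just enough, if necessary, to keep $|W_{t+1}|\le\Lambda$. Otherwise set $\sigma_t=0$ and call the step *idle*.

We show that $\mathcal V\ge\Lambda/4=sT'$. This proves the lemma because $T'\ge T/2$.

Let the phases begin at $k=t_0<\dots<t_N$. These times satisfy the hypotheses of Lemma 4.6. Let $e_i$ be the sign of phase $i$, and let $L_i$ be the sum of $|\sigma_t|$ over that phase. The choice of $e_i$ gives
$$\sum_{t\in\text{phase }i}\sigma_tm_t\ge-\frac{e_iL_iW_{t_i}}\Lambda-sL_i=\frac{L_i^2-\big[(W_{t_i}+e_iL_i)^2-W_{t_i}^2\big]}{2\Lambda}-sL_i.$$
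The brackets telescope to $W^2$, and $s\sum_iL_i\le\Lambda/4$. Since $|W|\le\Lambda$, we obtain two bounds:
$$\mathcal V\ge\frac{\sum_iL_i^2}{2\Lambda}+\frac{|W|}2-\frac\Lambda4,\qquad\qquad\mathcal V\ge c_1Q-\frac{3\Lambda}4.$$
It therefore suffices to prove one of $|W|=\Lambda$, $\sum_iL_i^2\ge\Lambda^2$, or $c_1Q\ge\Lambda$.

Assume that $|W|<\Lambda$. Then every step of $\mathcal T$ is either idle or has $|\sigma_t|=1$.

*Case 1: at least $T'/2$ steps are idle.* Each idle step has $\lambda P_t>1$. Hence $c_1Q\ge c_1T'/2\ge\Lambda$.

*Case 2: fewer than $T'/2$ steps are idle, and $N+1\le1/(64s^2)$.* By the Cauchy–Schwarz inequality,
$$\sum_iL_i^2\ge\frac{(T'/2)^2}{N+1}\ge16s^2T'^2=\Lambda^2.$$

*Case 3: $N+1>1/(64s^2)$.* Since $s\le1/100$, we have $N\ge1/(128s^2)$. Since $s\le\varepsilon$, we also have $\ell(s)/s\ge\ell(\varepsilon)/\varepsilon=T\varepsilon^2/H$. Lemma 4.6 gives
$$c_1Q\ge\frac{c_1H\ell(s)}{2048s^2}\ge\frac{c_1\,sT}{2048}\cdot\frac{\varepsilon^2}{s^2}\ge\frac{10^4}{2048\,c_1}\,sT\ge\Lambda.\qquad∎$$

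## E PROOF OF THEOREM 4.3

Delete the linear term $y$ from the cost (6). Lemma 4.4 still holds. By the proof of Lemma 4.5, in particular (11) and (12), one of the two instances has $R(T)\ge b\mathcal V'/(6T)$, where
$$\mathcal V'=\sum_{t\in\mathcal T}\sigma_tm_t+\max\{|W|,c_1Q'\},\qquad Q'=\sum_{t=k}^{T-2k-1}\min\{1,\lambda P_t\}.$$
Let $U=\min\{T,\sqrt{\lambda HT}\}$, and note that $U\ge c'H$. It suffices to choose $(\sigma_t)$ so that $\mathcal V'$ is at least an absolute constant times $U$.

With learning rate $\eta$ and buffer length $B$, GAPS sums the derivatives of the current cost with respect to its last $B$ parameters and takes a projected step. Here $\partial a_t/\partial\theta_{t-j}=Kr^{j-2}$ for $2\le j\le t$, and the hidden terms have zero derivative on the trajectory. Thus $\theta_t=\theta_0$ for $t\le k$, and afterwards
$$\theta_{t+1}=\Pi_\Theta(\theta_t-\alpha_t\sigma_t),\qquad\alpha_t=\frac{\eta b}6\cdot\frac{b_{\min\{B-1,t\}}}{b_t}.$$
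If $B\le2$ or $\eta=0$, interpret this as $\alpha_t=0$ and put $\alpha=0$. Otherwise put $\alpha=\eta b_{B-1}/6$. Then, for $t\ge k$,
$$\frac\alpha{\alpha_t}=\frac{b_{\max\{B-1,t\}}}b\in[1-r^{t-1},1]\subseteq[1/2,1].\tag{15}$$
By symmetry, assume that $\theta_0\ge0$.

**Slow updates: $\alpha\le1/U$.** Set $\sigma_t=1$ for the first $\lfloor U/4\rfloor$ steps of $\mathcal T$, and zero afterwards. The parameter moves by at most $1/2$, so $m_t\ge-1/2$ throughout. Therefore $\mathcal V'\ge\frac12\lfloor U/4\rfloor\ge U/16$.

**Fast updates: $\alpha>1/U$.** Let $\nu=U/(\lambda HT)$. Then $\nu\le1/U<\alpha$ and $\lambda H\nu\le1$. Use $\sigma_t=\nu/\alpha_t$ for $12k$ steps, then $\sigma_t=-\nu/\alpha_t$ for $12k$ steps. Repeat for as many complete periods as fit in $\mathcal T$, and set the remaining slopes to zero. For large $c'$, these periods cover at least $T/4$ steps.

The parameter follows a triangle wave with speed $\nu$ and range $12k\nu\le18/\lambda\le1$, so the projection is inactive. By (15), cancellation over complete periods gives $|W|\le\sum_{t\ge k}r^{t-1}\le H$. Since $|m_t-\theta_0|\le18H\nu$,
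$$\sum_t\sigma_tm_t\ge-|W|-18H\nu T\ge-H-\frac{18U}\lambda.\tag{16}$$

The average $m_t$ stays close to the parameter:
$$|m_t-\theta_t|\le\frac K{b_t}\sum_{j\ge2}r^{j-2}j\nu\le2(h+1)\nu\le3H\nu.$$
Hence $m_t$ moves by at least $6k\nu$ in each half-period, and its path length over $\mathcal T$ is at least $\nu T/8$. By (13), which holds for every sequence,
$$\sum_{t=k}^{T-2k-1}P_t\ge\frac{\nu HT}{32}.$$

In addition, $|m_{t+1}-m_t|=K|p_t-m_t|/b_{t+1}\le(4/H)(3H+1)\nu\le14\nu$. Thus $\lambda P_t\le14\lambda h\nu\le10$, which implies $\min\{1,\lambda P_t\}\ge\lambda P_t/10$. It follows that $Q'\ge\lambda\nu HT/320=U/320$. Combining this with (16) gives
$$\mathcal V'\ge\Big(\frac{c_1}{320}-\frac{19}{c'}\Big)U\ge\frac{c_1}{640}\,U$$
for a sufficiently large absolute constant $c'$. ∎
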